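# Forecasting outbreak size at a finite horizon with edge differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An epidemic forecast usually asks how many people will be infected by a given date. We study how the date affects the accuracy that is possible when the contact network is private. For the independent cascades model with one random source, we determine up to constant factors the best approximation ratio for the expected number of infections in the first $T$ steps under edge differential privacy. For a constant privacy budget, the ratio is $\Theta(1)$ when $T\le4$, $\Theta(n^{1/4})$ when $5\le T\le8$, and $\Theta(n^{1/3})$ from $T=9$ to about $n^{1/9}$. It then decays like $(n/(T\sqrt{\log T}))^{3/8}$ until it is constant again. The logarithm disappears if transmission is deterministic. A single polynomial-time, purely private algorithm attains these ratios on every graph, together with the optimal tradeoff against additive error. A lower bound of nearly $n^{1/3}$ holds even on bounded-degree expanders.

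## 1 Introduction

Network models of epidemics rely on records of who meets whom, and these records are sensitive. Li, Nguyen and Vullikanti (2024) introduced the problem of estimating the expected outbreak size under edge differential privacy. They proved that a fixed source forces additive error $\Omega(n)$ on $n$-node graphs. For $s$ random sources they obtained additive error $O(n/(s\epsilon))$, and on regular spectral expanders they obtained polylogarithmic additive error.

Although their abstract mentions a time horizon, their theorems concern the *final* size of the outbreak. We ask whether the size after $T$ steps is easier or harder to release. A deadline limits how far the effect of one contact can travel, so it might be expected to help. We show that it can make the problem polynomially harder, and we determine by how much for every $T$.

### 1.1 Our Contributions

Fix a transmission probability $p\in(0,1]$. Let $f_T(G)$ be the expected number of infections up to time $T$ from one uniformly random source. Put $W=T$ if $p=1$ and $W=T\sqrt{\ln T}$ if $p<1$. For constant $\epsilon\le1$, the best ratio within which a private algorithm can approximate $f_T$ on all graphs is as follows.

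| Horizon | Optimal ratio |
|---|---|
| $T\le4$ | $\Theta(1)$ |
| $5\le T\le8$ | $\Theta(n^{1/4})$ |
| $T\ge9$ and $W\le n^{1/9}$ | $\Theta(n^{1/3})$ |
| $n^{1/9}\le W\le n$ | $\Theta((n/W)^{3/8})$ |
| $W\ge n$, including the final size | $\Theta(1)$ |

Write $\rho_T(n)$ for the function in the table. We give a polynomial-time $\epsilon$-edge private algorithm whose ratio, when additive error $\beta\in[0,n]$ is allowed, is
$$O\big(\epsilon^{-1}\min\{\rho_T(\epsilon n),\,n/\beta\}\big)$$
(Theorem 4.3). For $\beta$ up to a small constant times $n$, no $(\epsilon,\delta)$-private algorithm does better, regardless of running time (Theorem 5.3). The bounds match for every $T$ when $\epsilon$ is constant, and for every $\epsilon\in[n^{-1/2},1]$ when $T\ge13$.

In particular, the final size can be released on *every* graph within a factor $O(1/\epsilon)$ and with no additive error. The previous guarantee for general graphs and one source had additive error $O(n/\epsilon)$. By contrast, a nine-step forecast must lose a factor $\Omega(n^{1/3})$ even if additive error $n^{2/3}$ is allowed. Expansion alone does not remove this obstacle (Theorem 5.4).

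An example with $T=5$ and $p=1$ shows where the difficulty comes from. Attach $g$ paths of length two to a root, and attach $g$ leaves to the end of each path. Place a separate star with $g^{3/2}$ leaves beside this tree. A random source infects $O(g)$ nodes on average within five steps. One edge from the root to the center of the star raises the average to $\Omega(g^{3/2})$, a change by a factor of order $n^{1/4}$. Most of our work goes into finding the worst such examples, proving that they are the worst, and matching them efficiently.

### 1.2 Related Work

The closest work is that of Li et al. (2024), whose model we use. Their ratio for the final size on regular spectral expanders is $1+\eta$, which our bounds for general graphs do not subsume. Hod et al. (2026) simulate epidemics on synthetic networks fitted to node-private statistics and evaluate the accuracy empirically. Liu et al. (2023) study private seed selection. We know of no earlier tight bounds for private forecasts from a random source at a finite horizon.

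Our algorithm borrows two ideas. Discounting a sequence of bounds exponentially, so that the logarithm of the result has low sensitivity, is due to Nissim et al. (2007). Chen and Zhou (2013) use sequences of relaxations that interlace on neighboring inputs, and release a sensitivity bound with multiplicative Laplace noise. Their efficient mechanism takes time polynomial in the size of an explicit Boolean encoding of the query, and the direct encoding of our query lists all paths of length at most $T$. We use different programs, of polynomial size for every $T$, and lose no logarithmic factors.

For $p=1$, computing $f_T$ amounts to counting the edges of the $T$-th power of $G$. Lower bounds on this count in terms of degrees were studied by DeVos and Thomassé (2010) and Pokrovskiy (2014). We need lower bounds in terms of the size of a union of a few balls. Medvedev and Pete (2017) show that a few extra edges can greatly speed up a different spreading model, with heavy-tailed transmission times.

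## 2 Preliminaries

### 2.1 Independent Cascades Model

A uniformly random node of $G=(V,E)$ is infected at time $0$. A node infected at time $t$ infects each susceptible neighbor at time $t+1$ independently with probability $p$, and then recovers.

For a graph $H$ and a node or set of nodes $S$, let $\Gamma_H(S,i)$ be the set of nodes within distance $i$ of $S$. Fix an integer $T\ge1$, and call two nodes *close* if their distance is at most $T$. Let $N(H)$ be the number of ordered close pairs, including the pairs $(x,x)$. On $n$ nodes we have $n\le N(H)\le n^2$.

Let $G(p)$ keep each edge of $G$ independently with probability $p$. The epidemic tries each edge at most once, so the set infected by time $T$ from $x$ is distributed as $\Gamma_{G(p)}(x,T)$ (Kempe et al., 2003). Hence
$$f_T(G)=\mathbb E[N(G(p))]/n .$$
Taking $T\ge n$ gives the final size.

### 2.2 Differential Privacy Model

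The node set and all parameters are public. We write $G\sim G'$ if the graphs differ in one edge.

**Definition 2.1.** An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-edge private* if $\Pr[\mathcal M(G)\in O]\le e^\epsilon\Pr[\mathcal M(G')\in O]+\delta$ for all $G\sim G'$ and all measurable $O$. We omit $\delta$ when it is zero.

If a statistic changes by at most $\epsilon$ between neighbors, then adding $\mathrm{Lap}(1)$ noise to it is $\epsilon$-edge private (Dwork et al., 2006).

### 2.3 Problem Definition

**Definition 2.2.** For $\alpha\ge1$ and $\beta\ge0$, an algorithm is an *$(\alpha,\beta)$-approximation* if on every input $G$ its output $\hat f$ satisfies $f_T(G)\le\hat f\le\alpha f_T(G)+\beta$ with probability at least $3/4$.

With $W$ as in Section 1.1, define for $m\ge1$
$$\rho_T(m)=\begin{cases}1,&T\le4,\\ m^{1/4},&5\le T\le8,\\ \max\{1,\min\{m^{1/3},(m/W)^{3/8}\}\},&T\ge9.\end{cases}$$
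Scaling $m$ by a constant changes $\rho_T(m)$ by at most a constant factor.

Throughout, $n$ is sufficiently large and $n/0=\infty$. Implied constants depend only on $p$ unless stated otherwise. The expected number of infections from $s$ random sources lies between $f_T$ and $sf_T$, so our results extend to any constant number of sources.

## 3 Analysis of Multiplicative Sensitivity

In this section, we bound the factor by which new edges can increase $f_T$. Put
$$h=\lfloor T/2\rfloor,\qquad r=\max\{T-2,h\},\qquad M_k(i)=\max_{|S|\le k}|\Gamma_H(S,i)|.$$
The first lemma explains why the product $M_k(r)M_k(h)$ is the quantity to control.

**Lemma 3.1.** *Suppose $x,y\notin\{u,v\}$ are close in $H+uv$ but not in $H$. Then in both graphs, $x$ and $y$ are within distance $r$ of $\{u,v\}$, and one of them is within distance $h$.*

*Proof.* A shortest path from $x$ to $y$ in $H+uv$ consists of $uv$ and two paths of $H$. Their lengths $i,j\ge1$ satisfy $i+j\le T-1$. So both are at most $T-2$, and the smaller is at most $h$. □

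### 3.1 Short Horizons

**Lemma 3.2.** *Let $H$ be a graph, $N=N(H)$ and $k\ge1$. Then*

(a) $M_k(h)^2\le kN$;

(b) $M_k(r)^4\le kN^3$;

(c) *if $5\le T\le8$, then* $M_k(r)^3\le kN^2$.

*Proof.* Fix a nonempty $S$ with $|S|\le k$.

(a) Assign each node of $\Gamma(S,h)$ to a nearest node of $S$. This gives $|S|$ groups of pairwise close nodes. By Cauchy–Schwarz, $|\Gamma(S,h)|^2\le|S|N$.

(b) Let $S'=\Gamma(S,h)$. Since $r\le2h$, we have $\Gamma(S,r)\subseteq\Gamma(S',h)$. Applying (a) twice gives $|\Gamma(S,r)|^4\le|S'|^2N^2\le kN^3$.

(c) Span $\Gamma(S,r)$ by a breadth-first forest rooted at $S$. Suppose tree $i$ has $m_i$ nodes, of which $a_i$ have depth at most two. Since $r=T-2$, these $a_i$ nodes are close to every node of their tree, so $\sum_i m_ia_i\le N$.

Since $r\le h+2$, every node of tree $i$ is within distance $h$ of one of these $a_i$ nodes. Grouping as in (a) gives $\sum_i m_i^2/a_i\le N$. Cauchy–Schwarz now yields $\sum_i m_i^{3/2}\le N$, and convexity yields $(\sum_i m_i)^{3/2}\le\sqrt k\,N$. □

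### 3.2 Long Horizons

When $T$ is large, the nodes along long paths create many additional close pairs. Assume $T\ge100$ and put $t=\lfloor T/100\rfloor$.

**Definition 3.3.** A graph is *$w$-thick* if $|\Gamma(x,t)|\ge w$ for every node $x$ that has some node at distance exactly $t$.

Every graph is $t$-thick.

**Lemma 3.4.** *Let $H$ be $w$-thick, let $|S|\le k$, and let $X=\Gamma(S,T)\setminus\Gamma(S,h)$. Then $|X|^5w^3\le kN(H)^4$.*

*Proof.* Write $N=N(H)$ and $m=|X|$, and assume $m>0$. Let $U$ be the union of the components that meet $X$. Each has diameter greater than $h\ge2t$, so every node of $U$ has a node at distance exactly $t$.

Choose a maximal subset of $U$ with pairwise distances greater than $2t$, and call its members *centers*. Every node of $U$ is within distance $0.02T$ of a center. The balls of radius $t$ around the centers are disjoint, and each has at least $w$ nodes.

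We build an abstract forest with four levels, whose bottom level is $X$.

- For $x\in X$, walk $\lfloor0.48T\rfloor$ steps along a shortest path toward $S$. The parent $y$ of $x$ is a center nearest to the node reached. Then $d(x,y)\le0.5T$ and $d(y,S)\le0.55T$.
- For each such $y$, walk $\lfloor0.22T\rfloor$ steps toward $S$, stopping early on reaching $S$. The parent $z$ of $y$ is a center nearest to the node reached. Then $d(y,z)\le0.24T$ and $d(z,S)\le0.36T$.
- The parent $u$ of each such $z$ is a nearest node of $S$.

A node of $H$ that appears at several levels is treated as a separate copy at each. Let $m_y,m_z,m_u$ count descendants in $X$. Let $\kappa_z,\kappa_u$ count descendants at the $y$-level, and let $\lambda_u$ count the children of $u$. We claim that
$$\sum_y m_y^2\le N,\qquad w\sum_z m_z\kappa_z\le N,\qquad w^2\sum_u\kappa_u\lambda_u\le N.\tag{1}$$

The first inequality holds because any two children of $y$ are close.

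For the second, take $x$ and $y'$ below the same $z$, and any $v\in\Gamma(y',t)$. Then $d(x,v)\le(0.5+0.24+0.24+0.01)T\le T$.

For the third, take $y$ and $z'$ below the same $u$, and any $v\in\Gamma(y,t)$ and $v'\in\Gamma(z',t)$. Then $d(v,v')\le(0.01+0.24+0.36+0.36+0.01)T\le T$. Neither count repeats a pair, because balls around distinct centers are disjoint. This proves (1).

Now choose $x\in X$ uniformly, and let $y,z,u$ be its ancestors. By (1) and $|S|\le k$,
$$\mathbb E[m_y]\le\frac Nm,\qquad \mathbb E[\kappa_z]\le\frac N{wm},\qquad \mathbb E\Big[\frac{\kappa_u\lambda_u}{m_u}\Big]\le\frac N{w^2m},\qquad \mathbb E\Big[\frac1{m_u}\Big]\le\frac km.$$
Each of the ratios $m_z/(m_y\kappa_z)$, $m_u/(m_y\kappa_u)$ and $m_u/(m_z\lambda_u)$ has mean one. For example, the first has mean $\sum_z\sum_{y\text{ below }z}m_z/(m\kappa_z)=1$. Finally, we have the identity
$$m_y\cdot m_y\cdot\kappa_z\cdot\frac{\kappa_u\lambda_u}{m_u}\cdot\frac1{m_u}\cdot\frac{m_z}{m_y\kappa_z}\cdot\frac{m_u}{m_y\kappa_u}\cdot\frac{m_u}{m_z\lambda_u}=1.$$
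Take logarithms and expectations, and apply Jensen's inequality to each of the eight factors. The product of their means is therefore at least one, which gives $1\le kN^4/(w^3m^5)$. □

For $p<1$, an epidemic cannot stay very narrow for long without dying out. This improves the thickness.

**Lemma 3.5.** *Let $p<1$, $\Lambda=\ln\frac1{1-p}$ and $b=\sqrt{p\ln t/(800\Lambda)}$, and suppose $b\ge1$. For every $G$, the graph $G(p)$ is $(tb/4)$-thick with probability at least $1-n\big(e^{-\sqrt t/4}+(2/3)^t\big)$.*

*Proof.* Fix $x$ and reveal its breadth-first layers $L_0,L_1,\dots$ in $G(p)$. Step $i$ reveals the edges between $L_i$ and the nodes not yet reached. Call a step $i<t$ *narrow* if both $|L_i|$ and $|L_{i+1}|$ lie in $[1,b]$.

Suppose $L_t\ne\emptyset$ and $|\Gamma(x,t)|<tb/4$. Then fewer than $t/4$ of the layers $L_0,\dots,L_t$ have size greater than $b$, so more than $t/2$ steps are narrow.

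Condition on the history before a step with $1\le|L_i|\le b$. Call the step *sparse* if $L_i$ has at most $400b/p$ unreached neighbors in $G$, and *dense* otherwise.

A sparse step examines at most $400b^2/p$ edges. It therefore ends the exploration with probability at least $e^{-400\Lambda b^2/p}=t^{-1/2}$. The probability of surviving at least $t/4$ sparse steps is at most $e^{-\sqrt t/4}$.

At a dense step, $|L_{i+1}|$ is a sum of independent indicators with mean $\mu>400b$. By Chebyshev's inequality, the step is narrow with probability at most $4/\mu\le1/100$. The probability of at least $t/4$ dense narrow steps is thus at most $2^t100^{-t/4}\le(2/3)^t$. A union bound over $x$ completes the proof. □

### 3.3 The Sensitivity Bound

**Theorem 3.6.** *For every $G$, $T$ and $1\le k\le45\sqrt n$, the random graph $H=G(p)$ satisfies*
$$\mathbb E[M_k(r)M_k(h)]=O\big(k\,\rho_T(n/k)\big)\cdot\mathbb E[N(H)].$$

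*Proof.* Put $m=n/k$. Lemma 3.2(a) gives $M_k(h)\le\sqrt{kN}$. This settles $T\le4$, where $r=h$.

Using $M_k(r)\le n$, part (c) gives $M_k(r)^4\le(kN)^2m$, which settles $5\le T\le8$. Likewise, part (b) gives $M_k(r)^6\le(kN)^3m^2$, which settles the case $T\ge9$ and $W\le m^{1/9}$.

In the remaining case $W>m^{1/9}$, so $T\ge n^{1/20}$. Then $H$ is $w$-thick for some $w=\Omega(W)$ with probability at least $1-1/n$. This is immediate for $p=1$ and follows from Lemma 3.5 for $p<1$. On this event, Lemma 3.4 and $|X|\le n$ give $|X|^8\le(kN)^4(m/w)^3$. Hence
$$M_k(r)\le\sqrt{kN}\,\big(1+(m/w)^{3/8}\big)=O\big(\sqrt{kN}\,\rho_T(m)\big).$$
The complementary event contributes at most $n^2/n\le\mathbb E[N]$ to the expectation. □

**Corollary 3.7.** *The maximum of $f_T(G+e)/f_T(G)$ over all $n$-node graphs $G$ and edges $e$ is $\Theta(\rho_T(n))$.*

*Proof.* By Lemma 3.1, $N(H+e)\le N(H)+4n+2M_2(r)M_2(h)$. Theorem 3.6 gives the upper bound. The matching example is the case $k=1$, $\beta=0$ of the construction in Theorem 5.3. □

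## 4 Polynomial-time Algorithm

Calibrating Laplace noise to the sensitivity of $\ln f_T$ would give a ratio of the form $(2\rho_T(n))^{O(1/\epsilon)}$, with the wrong exponent. We instead construct an upper estimate of $N$ whose logarithm has sensitivity at most $\epsilon$.

### 4.1 A Stable Upper Estimate

Given $H$ and weights $z\in\mathbb R_{\ge0}^V$, write $z(S)=\sum_{v\in S}z_v$ and define
$$a_x=\min\{1,z(\Gamma_H(x,r))\},\qquad b_x=\min\{1,z(\Gamma_H(x,h))\},$$
$$c_{xy}=\max\{0,\;3-a_x-a_y-b_x-b_y\}.$$
For each integer $j\ge0$, we optimize separately over weights with $z(V)\le j$:
$$A_j=\max_z\sum_xa_x,\qquad B_j=\max_z\sum_xb_x,\qquad P_j=\min_z\sum_{(x,y)\text{ close}}c_{xy}.$$
Informally, $P_j$ counts the close pairs that cannot be accounted for by $j$ nodes, and $A_jB_j$ bounds the number that can.

All three quantities are optima of linear programs of polynomial size. To see this, replace each minimum defining $a_x$ or $b_x$ by two upper bounds, and each maximum defining $c_{xy}$ by two lower bounds.

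Fix an integer $k\ge40$ and set
$$\bar A=\max_{j\ge0}e^{-j/k}A_j,\qquad \bar B=\max_{j\ge0}e^{-j/k}B_j,\qquad \bar P=\frac1k\sum_{j=0}^{k-1}P_j,$$
$$F(H)=2\bar P+240\,\bar A\bar B+kn.$$
Since $A_j=B_j=n$ for $j\ge n$, both maxima are attained at some $j\le n$.

**Lemma 4.1.** $N(H)\le F(H)\le(k+6)N(H)+960\,M_k(r)M_k(h)$.

*Proof.* Fix $j<k$ and weights attaining $P_j$. At most $2P_j$ close pairs have $c_{xy}\ge1/2$. Every other close pair has $a_x+a_y+b_x+b_y>5/2$, so any two of these four terms sum to more than $1/2$. Since $b_x\le a_x$ and $b_y\le a_y$, it follows that $a_x,a_y>1/4$ and $\max\{b_x,b_y\}>1/4$.

At most $4A_j$ nodes have $a_x>1/4$, and at most $4B_j$ have $b_x>1/4$. Therefore
$$N\le2P_j+32A_jB_j\le2P_j+32e^2\bar A\bar B.$$
Averaging over $j$ gives $N\le F$, because $32e^2<240$.

For the upper bound, note first that $\bar P\le3N$. For $j\ge1$, take weights attaining $A_j$, where we may assume $z(V)=j$. We use the standard rounding for maximum coverage and sample $j$ nodes independently from the distribution $z/j$. The sample meets $\Gamma(x,r)$ with probability at least $1-e^{-a_x}\ge a_x/2$. Hence
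$$A_j\le2M_j(r)\le2\lceil j/k\rceil M_k(r)\le2e^{j/k}M_k(r).$$
So $\bar A\le2M_k(r)$, and likewise $\bar B\le2M_k(h)$. Finally, $kn\le kN$. □

**Lemma 4.2.** *If $H\sim H'$, then $|\ln F(H)-\ln F(H')|\le44/k$.*

*Proof.* Let the graphs differ in the edge $uv$, which may belong to either one. Given weights $z$ on $H$, use the weights $z'=z+\mathbf 1_u+\mathbf 1_v$ on $H'$. Denote the resulting quantities by $a',b',c'$.

If a ball of $H'$ contains $u$ or $v$, then its $z'$-weight is at least one. Otherwise it equals the corresponding ball of $H$. Thus $a'_x\ge a_x$, $b'_x\ge b_x$ and $c'_{xy}\le c_{xy}$. In particular, $A_{j+2}(H')\ge A_j(H)$ and $B_{j+2}(H')\ge B_j(H)$. The roles of the two graphs are symmetric, so each of $\bar A$ and $\bar B$ changes by a factor of at most $e^{2/k}$.

Now consider a pair that is close in $H'$ but not in $H$. If it avoids $\{u,v\}$, then Lemma 3.1 gives $c'_{xy}=0$. There are at most $4n$ other such pairs, and each has $c'_{xy}\le1$. Hence $P_{j+2}(H')\le P_j(H)+4n$. Since also $P_0(H'),P_1(H')\le3N(H')$, we obtain
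$$\bar P(H')\le\bar P(H)+4n+6N(H')/k.$$
Both $kn$ and $N(H')$ are at most $F(H')$. Therefore
$$F(H')\le e^{4/k}F(H)+8n+\frac{12N(H')}k\le e^{4/k}F(H)+\frac{20}kF(H').$$
For $k\ge40$ we have $1-20/k\ge e^{-40/k}$, so $F(H')\le e^{44/k}F(H)$. Exchanging $H$ and $H'$ completes the proof. □

### 4.2 The Mechanism and Its Guarantees

The algorithm is as follows.

1. Set $k=\lceil44/\epsilon\rceil$ and $K=400n$.
2. Sample independent sets $E_1,\dots,E_K$ of node pairs, each containing every pair independently with probability $p$. Let $G_i=(V,E\cap E_i)$.
3. Compute $\Phi=\frac1K\sum_iF(G_i)$.
4. Sample $Z\sim\mathrm{Lap}(1)$ and return $\hat f=2e^{3+Z}\Phi/n$.

**Theorem 4.3.** *Let $n^{-1/2}\le\epsilon\le1$. For every $T$, the algorithm runs in polynomial time and is $\epsilon$-edge private. For every $\beta\in[0,n]$, it is an $(\alpha,\beta)$-approximation with*
$$\alpha=O\big(\epsilon^{-1}\min\{\rho_T(\epsilon n),\,n/\beta\}\big).$$

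*Proof.* The algorithm solves polynomially many linear programs of polynomial size.

The sets $E_i$ do not depend on $G$. For each fixed choice of them, Lemma 4.2 shows that $\ln\Phi$ has sensitivity at most $44/k\le\epsilon$. The output is a function of $\ln\Phi+Z$, so it is $\epsilon$-edge private for each choice, and hence also for a random choice.

For accuracy, write $N=N(G(p))$. Then $\operatorname{Var}N\le n^2\,\mathbb EN\le n(\mathbb EN)^2$. By Chebyshev's inequality, $\frac1K\sum_iN(G_i)\ge\mathbb EN/2$ with probability at least $0.99$. By Markov's inequality, $\Phi\le100\,\mathbb EF(G(p))$ with probability at least $0.99$. Also $|Z|\le3$ with probability at least $0.95$. When all three events occur, Lemma 4.1 gives
$$f_T(G)\le\hat f\le Ckf_T(G)+\frac Cn\,\mathbb E[M_k(r)M_k(h)]\tag{2}$$
for an absolute constant $C$.

By Theorem 3.6, the right side is $O(k\rho_T(n/k))f_T(G)$. Alternatively, use $M_k(r)\le n$, $M_k(h)\le\sqrt{kN}$ and Jensen's inequality. For $\beta>0$, these bound the last term of (2) by
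$$C\sqrt{knf_T(G)}\le\beta+\frac{C^2kn}\beta f_T(G).$$
Taking the better of the two bounds proves the theorem. □

## 5 Lower Bounds

We use the standard group privacy argument in the following form.

**Lemma 5.1.** *Let $\delta\le\epsilon/50$, and let $G,G'$ differ in at most $1/\epsilon$ edges. If an $(\epsilon,\delta)$-edge private algorithm is an $(\alpha,\beta)$-approximation on both graphs, then $f_T(G')\le\alpha f_T(G)+\beta$.*

*Proof.* Otherwise, the event $\hat f\ge f_T(G')$ has probability at most $1/4$ on $G$ and at least $3/4$ on $G'$. Applying Definition 2.1 one edge at a time gives $3/4\le e/4+e\delta/\epsilon<0.74$, a contradiction. □

### 5.1 Lower Bound for General Graphs

We first construct a graph in which many nodes reach a root shortly before the deadline, although few pairs of nodes reach each other.

**Lemma 5.2.** *Suppose that $\Delta=2$ and $T\ge5$, or that $\Delta=3$ and $T\ge13$. For every integer $m\ge1$, there is a graph $Q$ with at most $m$ nodes and a root $o$ such that*
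$$N(Q)=O\big(m^2/\rho_T(m)^2\big),\qquad \mathbb E|\Gamma_{Q(p)}(o,T-\Delta)|=\Omega(m).$$

*Proof.* Write $\rho=\rho_T(m)$. If $\rho$ is bounded by a constant, a star suffices. So assume that $\rho$ is sufficiently large.

A rooted tree *branches $g$-fold at depth $j$* if every node at that depth has $g$ children. In the trees below, all leaves have depth $R$, and every internal node for which no branching is specified has one child.

*Case 1: $5\le T\le8$.* Take $R=T-2$ and $g=\lfloor\sqrt{m/8}\rfloor$, and branch $g$-fold at depths $0$ and $R-1$. There are $O(g)$ internal nodes. Leaves with different parents are at distance $2R>T$. So $N(Q)=O(g^3)=O(m^2/\rho^2)$. Each of the $g^2$ leaves is reached from the root with probability $p^R=\Omega(1)$.

*Case 2: $9\le T<100$.* Take $R=T-\Delta$ and $g=\lfloor(m/100)^{1/3}\rfloor$, and branch $g$-fold at depths $0$, $\Delta$ and $R-1$. There are $O(g^2)$ internal nodes.

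Leaves with different parents are at distance at least $2(T-2\Delta)>T$. An internal node that is close to a leaf either shares the leaf's depth-one ancestor or has depth at most $\Delta$. Thus each leaf is close to $O(g)$ nodes, and $N(Q)=O(g^4)=O(m^2/\rho^2)$. Again, each of the $g^3$ leaves is reached with probability $\Omega(1)$.

*Case 3: $T\ge100$.* Take $R=T-3$, $g=\lfloor\rho^{2/3}\rfloor$ and $D=\lfloor m/(2g^3)\rfloor$. Branch $g$-fold at depths $0$, $3$ and $h-4$, and $D$-fold at depth $R-1$.

Let $\omega=1$ if $p=1$. Otherwise let $\omega=\lceil C\sqrt{\ln T}\rceil$ for a large constant $C=C(p)$. Replace each node with depth in $[4,h-5]\cup[h+11,R-2]$ by $\omega$ copies, and each tree edge by a complete bipartite graph between the copies of its ends. This defines $Q$. Distances in $Q$ are at least the corresponding distances in the tree.

The definition of $\rho$ gives $g^{9/2}\le m$ and $g^4W\le m$. Hence
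$$g^{3/2}=O(D),\qquad gW=O(D).\tag{3}$$
There are $g^3D\le m/2$ leaves and $O(g^3W)=O(m/g)$ internal nodes, so $Q$ has at most $m$ nodes.

Call the part of $Q$ that comes from the subtree of a depth-four node a *limb*. There are $g^2$ limbs, each with $O(gW)$ internal nodes. We count four kinds of close pairs, using (3) for each.

1. *Pairs containing a leaf.* Leaves with different parents are at distance at least $2(R-h+4)>T$. Outside its limb, a leaf is close only to nodes of depth at most three, and to nodes of depth at most nine that share its depth-one ancestor. So each leaf is close to $O(D+gW)=O(D)$ nodes. This gives $O(g^3D^2)$ pairs.
2. *Internal pairs containing a node of depth at most $h-4$.* There are $O(g^2W\cdot g^3W)=O(g^3D^2)$ of these.
3. *Internal pairs within one limb.* There are $O(g^2(gW)^2)=O(g^2D^2)$ of these.
4. *The remaining pairs.* Their nodes lie in different limbs, at depths $i,j\ge h-3$ with $i+j-6\le T$. This forces $i,j\le h+10$. No copies were made at these depths, so there are $O(g^6)=O(g^3D^2)$ such pairs.

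Altogether, $N(Q)=O(g^3D^2)=O(m^2/\rho^2)$.

It remains to show that each leaf is reached in $R$ steps with probability $\Omega(1)$. This is clear for $p=1$. For $p<1$, the route to a leaf consists of $O(1)$ single edges and two stretches of layers of width $\omega$. Follow only open edges that lead away from the root, and call a layer *good* if at least $p\omega/2$ of its nodes are reached.

Given that the node before a stretch is reached, the first layer is good with probability at least $1/2$, by Chebyshev's inequality. After a good layer, each node of the next layer is missed independently with probability at most $e^{-p^2\omega/2}$. If that layer is not good, then at least half its nodes are missed. For large $C$, this has probability at most
$$2^\omega e^{-p^2\omega^2/4}\le1/(2T).$$
From a good last layer, the next node is reached with probability at least $p$. So each stretch is crossed with probability at least $p/4$. The $\Omega(m)$ leaves now give the required expectation. □

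**Theorem 5.3.** *There is a constant $c=c(p)>0$ with the following property. Let $n^{-1/2}\le\epsilon\le1$, $\delta\le\epsilon/50$ and $0\le\beta\le cn$. Every $(\epsilon,\delta)$-edge private $(\alpha,\beta)$-approximation for $f_T$ satisfies*
$$\alpha\ge c\min\{\rho_T(n),\,n/\beta\}.$$
*If $T\ge13$, it also satisfies*
$$\alpha\ge c\,\epsilon^{-1}\min\{\rho_T(\epsilon n),\,n/\beta\}.$$

*Proof.* The first bound is trivial for $T\le4$, and it implies the second when $\epsilon>1/2$. For the first bound with $T\ge5$, take $k=1$ and $\Delta=2$. For the second with $\epsilon\le1/2$, take $k=\lfloor1/(2\epsilon)\rfloor$ and $\Delta=3$.

Let $m=\lfloor n/(3k)\rfloor$ and $\rho=\rho_T(m)$, and let $\sigma\in[m/\rho,m]$ be an integer to be chosen. The graph $G$ consists of $k$ copies of $Q$ from Lemma 5.2, $k$ stars with $\sigma$ nodes each, and isolated nodes. Since $\sigma^2\ge m^2/\rho^2\ge m$, we have
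$$f_T(G)\le N(G)/n=O(k\sigma^2/n).$$

If $\Delta=2$, form $G'$ by joining the root of $Q$ to the center of the star. If $\Delta=3$, form $G'$ by joining one isolated node to all $k$ roots and all $k$ centers. In both cases we add at most $1/\epsilon$ edges.

In $G'$, every root has a path of length at most $\Delta$ to every star node, and this path uses no edge of any copy of $Q$. By independence and Lemma 5.2, $\mathbb E N(G'(p))=\Omega(km\cdot k\sigma)$. Hence $f_T(G')\ge c_1k\sigma$ for some $c_1=c_1(p)>0$.

Choose $\sigma=\lceil\max\{m/\rho,\,2\beta/(c_1k)\}\rceil$, which is at most $m$ when $c$ is small. Then $\beta\le f_T(G')/2$, and Lemma 5.1 gives
$$\alpha\ge\frac{f_T(G')}{2f_T(G)}=\Omega(n/\sigma)=\Omega\big(k\min\{\rho,\,n/\beta\}\big).\qquad\square$$

### 5.2 Lower Bound for Expanders

The graphs above have high-degree nodes and sparse cuts. Neither feature is essential. A graph has *edge expansion $\gamma$* if at least $\gamma\min\{|S|,|V\setminus S|\}$ edges leave every node set $S$.

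**Theorem 5.4.** *Let $p=1$, $\epsilon\le1$ and $\delta\le\epsilon/50$. For every $\eta\in(0,1/3)$ there is a $\gamma>0$ such that the following holds for infinitely many $n$, with some $T=\Theta(\log n)$. No $(\epsilon,\delta)$-edge private algorithm is an $(n^{1/3-\eta},n^{2/3-\eta})$-approximation for $f_T$ on all graphs with maximum degree at most five and edge expansion $\gamma$.*

*Proof.* Let $q$ be a large integer, $g=2^q$ and $T=23q$. Let $Y_1$ be the tree of height $R=21q-1$ that branches two-fold at all depths in $[0,q)\cup[6q,7q)\cup[R-q,R)$. Let $Y_2$ be the complete binary tree of height $2q$. Their disjoint union $Y$ has $\Theta(g^3)$ nodes. Joining the two roots gives a graph $Y'$ of maximum degree three with $N(Y')\ge g^5$.

We first show that $N(Y)=O(q^2g^4)$. Only $O(qg^2)$ nodes of $Y$ have depth less than $20q$. Let $x$ have depth at least $20q$, let $y$ be close to $x$, and let their lowest common ancestor have depth $j$. Then $y$ has depth at most $3q+2j$.

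- If $j<q$, then $y$ has depth less than $5q$.
- If $q\le j<7q$, then $y$ has depth less than $17q$ and shares the depth-$q$ ancestor of $x$.
- If $j\ge7q$, then $y$ shares the depth-$7q$ ancestor of $x$.

Each case leaves $O(qg)$ choices for $y$, which proves the bound.

Next we add a slowly growing expander. Fix a large integer $L=L(\eta)$, on which constants may now depend, and put $\ell=\lfloor T/L\rfloor+1$. Form a graph $J$ by rooting a new complete binary tree of height $\ell$ at each node of $Y$, omitting the edges of $Y$ itself. On the leaves of these new trees, place a 3-regular graph with edge expansion $c_0$. Such graphs exist on every large even number of nodes, for an absolute $c_0>0$ (Bollobás, 1988). Subdivide every edge of $J$ into a path of length $L$ to obtain $J_L$.

Let $G=J_L\cup Y$ and $G'=J_L\cup Y'$. These graphs are neighbors, have maximum degree at most five, and have $n=\Theta(g^32^\ell)$ nodes.

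To check expansion, take a node set $S$, and let $b$ edges of $J_L$ leave it. After complementing if necessary, $S$ contains at most half the leaves of the new trees. Let it contain $s_0$ of these leaves and $s_1$ other nodes of $J$. Then $b\ge c_0s_0$. The $s_1$ nodes have $2s_1$ distinct children, at most $s_0+s_1$ of which lie in $S$, so $b\ge s_1-s_0$. Thus $s_0+s_1=O(b)$. A subdivided edge that meets $S$ either has an end in $S$ or contains an edge leaving $S$. Hence $|S|=O(b)$, and both graphs have edge expansion $\gamma(L)>0$.

Finally, we count close pairs in $G$. Balls of radius $T$ in $J_L$ have $O(4^\ell)$ nodes. A path of length at most $T$ that uses an edge of $Y$ cannot reach a leaf of a new tree, since $L\ell>T$. Its ends therefore lie in subdivided trees whose roots are close in $Y$. It follows that
$$N(G)=O\big((n+N(Y))4^\ell\big)=O(q^2g^48^\ell),\qquad N(G')\ge g^5.$$
Since $2^\ell\le2g^{23/L}$, taking first $L$ and then $q$ large gives $f_T(G)\le n^{1/3+\eta/3}$ and $f_T(G')\ge n^{2/3-\eta/3}$. Lemma 5.1 now rules out the stated approximation. □

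## 6 Conclusion

We determined how the worst-case accuracy of an edge-private outbreak forecast depends on its horizon. The first four steps and the final size admit constant-factor approximations on every network. Intermediate horizons can cost a factor $\Theta(n^{1/3})$, and never more.

Our constants are large, and we have not optimized them or their dependence on $p$. The optimal dependence on $\epsilon$ remains open for $T\le12$, as does the optimal ratio when the number of sources grows with $n$. Since bounded degree and constant expansion do not suffice, it would also be useful to identify properties of contact networks that permit accurate private forecasts at all horizons.
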